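\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nk}{N^{\mathrm{kkt}}_n}
\newcommand{\Nm}{N^{\mathrm{min}}_n}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\title{Topological Entropy and the Number of Local Minimizers in Dynamics-Constrained Least Squares}
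\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper counts the KKT points of a nonconvex dynamics-constrained problem, which are the possible limits of methods such as the proximal multiblock ADMM. We consider strong-constraint 4D variational data assimilation over $n$ steps of a $C^\infty$ dissipative map, with the full state observed under Gaussian noise. We count the points whose initial state lies in a fixed large ball. For every such map, in any dimension, the expected number of KKT points is at most $e^{hn+o(n)}$, where $h$ is the topological entropy of the map. The exponential growth rate of the expected number of local minimizers tends to $h$ as the noise level tends to infinity. If $h$ is positive and is approximated by horseshoes, both rates equal $h$ at every positive noise level. For planar diffeomorphisms and three-dimensional flows with $h>0$ the horseshoe condition is automatic, and the law also holds with probability close to one when the ball is large enough. This covers the Lorenz system with its exact flow. In these low-dimensional cases, all but an exponentially small fraction of the local minimizers stay a fixed root-mean-square distance away from the true trajectory. Each of them attracts the proximal ADMM when the penalty and proximal weights are large.
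\end{abstract}

\section{Introduction}

Fitting a trajectory of a deterministic model to measurements is a basic task in weather prediction, system identification and control. In discrete time it takes the form
\begin{subequations}\label{eq:pro}
\begin{align}
    \min_x\ & f(x) := \sum_{i=0}^n f_i(x_i),\\
    \mathrm{s.\ t.}\ & x_{j+1} = \varphi(x_j),\quad j=0, \ldots, n-1,
\end{align}
\end{subequations}
where $x=(x_0,\ldots,x_n)$ and $\varphi:\R^d\to\R^d$. The main example is strong-constraint 4D variational data assimilation (4DVar)~\cite{ledimet}. Given observations $y_0,\ldots,y_n\in\R^d$ and a background weight $\alpha\ge0$, its objective is
\begin{equation}\label{eq:ls}
    f_0(x_0)=\frac{1+\alpha}{2}\norm{x_0-y_0}^2,\qquad f_i(x_i)=\frac12\norm{x_i-y_i}^2\quad\text{for } i\ge1 .
\end{equation}

Li and Yuan~\cite{liyuan} solve~\eqref{eq:pro} by the proximal alternating direction method of multipliers (ADMM). Write $c_j(x)=x_{j+1}-\varphi(x_j)$ and $L_\rho(x,\lambda)=f(x)+\sum_j\big(\inner{\lambda_j,c_j(x)}+\frac{\rho_j}{2}\norm{c_j(x)}^2\big)$. Their iteration is
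\begin{equation}\label{eq:admm}
\begin{cases}
    x_i^{k+1} = \argmin_{x_i} \Big\{ L_\rho(x_{<i}^{k+1}, x_i, x_{>i}^k, \lambda^k) + \frac{1}{2\eta_i}\norm{x_i - x_i^k}^2 \Big\}, & i=0, \ldots, n,\\
    \lambda_j^{k+1} = \lambda_j^k + \rho_j\, c_j(x^{k+1}), & j=0, \ldots, n-1 .
\end{cases}
\end{equation}
They prove that, for suitable parameters, the iterates are bounded and accumulate only at KKT points. Their experiments on the Lorenz system show that it matters a great deal which KKT point is reached. Gradient methods stop far from the true trajectory, and they report that the ADMM is also trapped when the penalty is too large.

A guarantee of convergence to a KKT point is informative only if there are few of them. We therefore ask how many KKT points there are, how many of them are traps, and which property of the dynamics decides this. Under the hypotheses listed in Section~\ref{sec:contrib}, the answer is
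\[
    \#\{\text{local minimizers}\}\approx\#\{\text{KKT points}\}\approx e^{hn}
\]
on the exponential scale, where $h$ is the topological entropy of $\varphi$. The exponent is thus an invariant of the model. It depends neither on the trajectory that is observed nor on the Lyapunov exponents of that trajectory.

\subsection{Related work}

\textbf{Local minima in data assimilation.} It has long been observed that secondary minima multiply as the window of a chaotic model is lengthened~\cite{berliner,gauthier,miller,pires}, and this motivates the use of ADMM in~\cite{lishi,liyuan}. These studies rest on experiments and model examples. Rigorous work has addressed other questions. Cox~\cite{cox} studies uniqueness and nonuniqueness of critical points for quasilinear evolution equations, and~\cite{paulin} treats small noise on a fixed window. The papers~\cite{ribeiro,gonzalez} relate instability of the dynamics to exponentially bad smoothness or conditioning constants, which do not determine the number of critical points. To our knowledge, the growth rate of this number has not been determined before, either for a general class of models or for the Lorenz system.

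\textbf{Critical points of random functions.} Exponential growth rates of expected numbers of critical points are known for spin glasses and related Gaussian fields~\cite{fyodorov,auffinger}. There the dimension tends to infinity and random matrix theory applies. Here the feasible set has fixed dimension $d$, and the growth comes from the way it is folded in $\R^{(n+1)d}$. For polynomial $\varphi$, our expected count is a version of the average Euclidean distance degree of~\cite{draisma}.

\textbf{Entropy as a growth rate.} Gromov~\cite{gromovhol} compared entropy with the volume growth of the set of trajectories. The relation between entropy and volume growth for smooth maps was established in~\cite{przytycki,yomdin,kozlovski}. Ma\~n\'e~\cite{mane} showed that the average number of geodesic arcs between two points grows at the rate of the entropy of the geodesic flow. The closest work in method is that of \c{C}ineli, Ginzburg and G\"urel~\cite{cineli}. They bound the growth of Floer barcodes of Hamiltonian maps from above by Yomdin's theory and from below by horseshoes, and obtain equality on surfaces. We borrow this division of the proof. The objects counted here are different, since they depend on the data and must be minimizers.

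\subsection{Contributions}\label{sec:contrib}

We assume that $\varphi$ is $C^\infty$ and dissipative, and that the observations are a bounded signal plus independent Gaussian noise of level $\sigma>0$. We count the KKT points and local minimizers of~\eqref{eq:pro}--\eqref{eq:ls} whose initial state lies in a ball of radius $R$ around the attractor.

For every such map, Theorem~\ref{thm:general} places the growth rates of both expected counts between $h-D^2/(2\sigma^2)$ and $h$. Here $D$ bounds the distance from the signal to the points of an absorbing set. No hyperbolicity or invertibility is needed. In particular, the expected number of KKT points is subexponential at every noise level if and only if $h=0$. The lower bound rests on a quantitative form of the linear independence constraint qualification (LICQ), which holds along typical trajectories of any smooth map.

Theorem~\ref{thm:exact} removes the term $D^2/(2\sigma^2)$ when $h$ is positive and approximated by horseshoes. For planar diffeomorphisms and three-dimensional flows this hypothesis follows from $h>0$. In these two cases we also prove that the counts themselves lie between $e^{(h-\eps)n}$ and $e^{(h+\eps)n}$ with probability at least $1-\eps$, once $R$ and then $n$ are large. Flows need an additional argument, because a trajectory can slide along itself. We show that the noise stops this motion.

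Finally, we show that in these two cases nearly all local minimizers are far from the signal, and that each of them attracts~\eqref{eq:admm} for large penalty and proximal weights. All of this applies to the Lorenz system with its exact flow as the constraint. The results are asymptotic in $n$, and we do not estimate how long the window must be.

\subsection{Organization}

Section~\ref{sec:pre} states the assumptions and the results from dynamical systems that we use. Section~\ref{sec:count} proves the counting theorems and discusses where the minimizers lie. Section~\ref{sec:app} treats the proximal ADMM and the Lorenz system. Section~\ref{sec:conclusion} lists the questions that remain open.

\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ for Euclidean norms and the associated operator norms. A \emph{trajectory} is a feasible point of~\eqref{eq:pro}. Positive constants $c,C$ may change from line to line. They never depend on $n$, on the realization of the noise, or on the trajectory under consideration.

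\begin{assumption}\label{asm:dyn}
The map $\varphi:\R^d\to\R^d$ is $C^\infty$. There is a compact set $K$ with $\varphi(K)\subset K$ such that every bounded set is mapped into $K$ by some iterate of $\varphi$.
\end{assumption}

\begin{assumption}\label{asm:data}
The objective is~\eqref{eq:ls} with $y_i=\bar y_i+\sigma\xi_i$. Here $(\bar y_i)_{i\ge0}$ is a fixed bounded sequence, $\sigma>0$, and the $\xi_i$ are independent standard Gaussian vectors in $\R^d$.
\end{assumption}

In 4DVar the signal $\bar y$ is the true trajectory, but we do not need this. If observations are taken only every $M$ steps, one replaces $\varphi$ by $\varphi^M$.

Fix $R$ such that $K$ lies in the open ball of radius $R$ about the origin. Let $\Nk$ be the number of KKT points with $\norm{x_0}\le R$, and let $\Nm$ be the number of local minimizers with $\norm{x_0}\le R$. The reduced objective is $F(p)=f(p,\varphi(p),\ldots,\varphi^n(p))$.

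\begin{prop}\label{prop:kkt}
A trajectory $x$ is a KKT point if and only if $G(x_0)=y_0$, where
\begin{equation}\label{eq:G}
    G(p)=p+\frac1{1+\alpha}\sum_{i=1}^n\nabla(\varphi^i)(p)^T\big(\varphi^i(p)-y_i\big).
\end{equation}
Its multiplier is then unique. Almost surely every KKT point is nondegenerate, that is, $\nabla^2F(x_0)$ is invertible.
\end{prop}

\begin{proof}
The columns of the constraint Jacobian that belong to $x_1,\ldots,x_n$ form a triangular matrix with unit diagonal. Hence LICQ holds, and the KKT points are the critical points of $f$ on the feasible manifold. This manifold is parametrized by $x_0$, and $\nabla F=(1+\alpha)(G-y_0)$. Since $G$ does not depend on $y_0$, the last claim follows from Sard's theorem.
\end{proof}

We will find local minimizers as follows. Let $z$ be a continuous injective map from a $d$-dimensional compact convex set into the set of trajectories. If $f\circ z$ attains its minimum at an interior point, then the corresponding trajectory is a local minimizer of~\eqref{eq:pro}, by invariance of domain.

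\begin{defn}
Two points $p,q$ are $(n,\delta)$-separated if $\norm{\varphi^i(p)-\varphi^i(q)}>\delta$ for some $0\le i\le n$. The set of points that are not $(n,\delta)$-separated from $p$ is denoted by $B_n(p,\delta)$. The largest size of a pairwise $(n,\delta)$-separated subset of $E$ is denoted by $s_n(E,\delta)$. The topological entropy of a compact set $E$ with $\varphi(E)\subset E$ is
\[
    h(E)=\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log s_n(E,\delta).
\]
We put $h=h(K)$.
\end{defn}

The value of $h(E)$ is unchanged if $\limsup$ is replaced by $\liminf$. By the variational principle, it is the supremum of the entropies $h(\mu)$ of the ergodic measures $\mu$ on $E$~\cite{walters}. Let $K_R$ be the union of the closed ball of radius $R$ and all its forward images. This set is compact and its invariant measures are carried by $K$, so $h(K_R)=h$.

We use three known theorems. The first is the reparametrization theorem of Yomdin and Gromov for $C^\infty$ maps~\cite{yomdin,gromov}; see also~\cite{buzzi}.

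\begin{theorem}\label{thm:yomdin}
For every integer $r\ge1$ and every $\eps>0$ there are $\delta\in(0,1]$ and $C$ with the following property. For all $n$ and $p\in K_R$, the set $B_n(p,\delta)$ is covered by the images of at most $Ce^{\eps n}$ maps $\psi\in C^r([0,1]^d,\R^d)$ such that all derivatives of orders $1,\ldots,r$ of all the maps $\varphi^i\circ\psi$, $0\le i\le n$, have norm at most one.
\end{theorem}

The second is a direct consequence of the local entropy formula of Brin and Katok~\cite{brinkatok}.

\begin{theorem}\label{thm:bk}
Let $\mu$ be an ergodic measure on $K$ and let $\eps>0$. There is $\delta>0$ such that, for all large $n$, every set $E$ with $\mu(E)\ge1/2$ satisfies $s_n(E,\delta)\ge e^{(h(\mu)-\eps)n}$.
\end{theorem}

The third concerns two settings. In the \emph{map case}, $\varphi$ is a diffeomorphism. In the \emph{flow case}, $\varphi=\varphi^1$, where $(\varphi^t)_{t\in\R}$ is the flow of a complete $C^\infty$ vector field $\Phi$. For the standard theory of hyperbolic sets we refer to~\cite{kh}.

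\begin{defn}
A horseshoe is a compact invariant uniformly hyperbolic set $\Lambda$ of the following kind. In the map case, it is the union of the images of a set on which an iterate of $\varphi$ is conjugate to a full shift on at least two symbols. In the flow case, the flow on $\Lambda$ is a suspension of such a shift. In particular, $\Lambda$ then contains no equilibrium.
\end{defn}

\begin{theorem}[\cite{katok,kh,lianyoung1,lianyoung2}]\label{thm:katok}
Let $\mu$ be a compactly supported ergodic measure of the map or the flow, with $h(\mu)>0$. Suppose that $\mu$ has no zero Lyapunov exponent in the map case, or exactly one in the flow case. Then for every $\eps>0$ there is a horseshoe $\Lambda$ with $h(\Lambda)>h(\mu)-\eps$.
\end{theorem}

Every horseshoe lies in $K$, by Assumption~\ref{asm:dyn}. The next assumption is used only where we mention it.

\begin{assumption}\label{asm:horse}
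We are in the map case or the flow case, $h>0$, and $h$ is the supremum of the entropies of horseshoes.
\end{assumption}

By Theorem~\ref{thm:katok}, this holds whenever measures with the stated exponents have entropy arbitrarily close to $h>0$.

\begin{prop}\label{prop:low}
Suppose that Assumption~\ref{asm:dyn} holds and $h>0$. If $d=2$ in the map case, or $d=3$ in the flow case, then Assumption~\ref{asm:horse} holds, and the stable and unstable bundles of every horseshoe are one-dimensional.
\end{prop}

\begin{proof}
Apply Ruelle's inequality~\cite{ruelle} to $\varphi$ and to $\varphi^{-1}$. It shows that an ergodic measure of positive entropy has a positive and a negative exponent. In the flow case, the remaining exponent is the zero exponent along $\Phi$. Both claims now follow from the variational principle and Theorem~\ref{thm:katok}.
\end{proof}

\section{Counting analysis}\label{sec:count}

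Assumptions~\ref{asm:dyn} and~\ref{asm:data} hold throughout this section. We first treat all smooth maps, and then use horseshoes to close the gap between the two bounds.

\subsection{Bounds for every smooth map}

We start with the upper bound. The map $G$ has exponentially large derivatives. In the charts of Theorem~\ref{thm:yomdin}, however, the exponent does not grow with the order of the derivative. So $G$ is almost a polynomial of fixed degree on each of a small number of pieces.

\begin{lemma}\label{lem:upper}
For every $\eps>0$ there are $C$ and $\delta>0$, with $\delta$ depending only on $\varphi$, $R$ and $\eps$, such that for all $n$ and all nonrandom Borel sets $E\subset K_R$,
\[
    \E\,\#\{\text{KKT points with } x_0\in E\}\le Ce^{\eps n}s_n(E,\delta).
\]
\end{lemma}

\begin{proof}
Let $M_\varphi\ge1$ bound $\norm{\nabla\varphi}$ within distance $1+\sqrt d$ of $K_R$. Choose $r$ so large that $\theta=d(d+1)/(r-1)$ satisfies $\theta\le1$ and $M_\varphi^\theta\le e^{\eps/3}$. Apply Theorem~\ref{thm:yomdin} with $r$ and $\eps/3$ at the points of a maximal separated subset of $E$. This covers $E$ by at most $Ce^{\eps n/3}s_n(E,\delta)$ charts $\psi$. Discard the charts that miss $E$. For the others, the maps $\psi_i=\varphi^i\circ\psi$ take values within distance $\sqrt d$ of $K_R$.

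Fix a chart, and condition on $y_1,\ldots,y_n$. By~\eqref{eq:G}, the map $H=G\circ\psi$ equals
\[
    H=\psi_0+\frac1{1+\alpha}\sum_{i=1}^n\nabla\varphi(\psi_0)^T\cdots\nabla\varphi(\psi_{i-1})^T(\psi_i-y_i).
\]
A derivative of order at most $r$ of one product is a sum of at most $(n+1)^r$ terms. In each term at most $r$ factors are differentiated, and each of these is bounded by a constant. Therefore
\[
    \norm{H}_{C^r}\le B:=C(n+1)^{r+1}M_\varphi^n\Big(1+\max_{1\le i\le n}\norm{y_i}\Big),
\]
and we may assume $B\ge1$. Let $g$ be the density of $y_0$, which is bounded and Lipschitz. By Proposition~\ref{prop:kkt} and the area formula, the conditional expectation of the number of KKT points in the chart is at most
\begin{equation}\label{eq:area}
    \int_{[0,1]^d}g(H)\,|\det\nabla H| .
\end{equation}

Divide the cube into $m^d$ equal cubes, where $m=\lceil B^{(d+1)/(r-1)}\rceil$. On each of them let $P$ be a Taylor polynomial of $H$ of degree $r-1$. Then $\norm{H-P}_{C^1}\le CBm^{-(r-1)}\le CB^{-d}$, and hence
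\[
    \big|\,g(H)|\det\nabla H|-g(P)|\det\nabla P|\,\big|\le CB^d\norm{H-P}_{C^1}\le C .
\]
By B\'ezout's theorem, a regular value of $P$ has at most $(r-1)^d$ preimages. The area formula thus gives $\int g(P)|\det\nabla P|\le(r-1)^d$ on each small cube. So~\eqref{eq:area} is at most $Cm^d\le CB^\theta$. Finally,
\[
    \E B^\theta\le C(n+1)^{r+2}e^{\eps n/3}\le Ce^{2\eps n/3},
\]
and summing over the charts proves the lemma.
\end{proof}

For the lower bound we work in the full space of~\eqref{eq:pro}. Let $J$ be the Jacobian of the constraints $(c_0,\ldots,c_{n-1})$ at the trajectory that starts from $p$. Define
\[
    J^\dagger=J^T(JJ^T)^{-1},\qquad \kappa_n(p)=\max\{1,\|J^\dagger\|\}.
\]
In the worst case $\kappa_n$ grows exponentially. The next lemma shows that this does not happen along typical trajectories.

\begin{lemma}\label{lem:licq}
For every ergodic measure $\mu$ on $K$, $\frac1n\log\kappa_n\to0$ in $\mu$-probability.
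\end{lemma}

\begin{proof}
Let $L=1+\max_K\norm{\nabla\varphi}$, so that $\norm J\le L$. For a trajectory with $N=n+1$ states put
\[
    a_N(p)=\log\big(L^{2d}\det JJ^T\big),
\]
where an empty determinant equals one, and put $a_0=0$. Since $J$ has a maximal minor equal to one, the Cauchy--Binet formula gives $\det JJ^T\ge1$. Thus $0\le a_N\le 2dN\log L$.

Let $\Gamma_j$ be the diagonal block of $(JJ^T)^{-1}$ that belongs to the constraint linking $x_{j-1}$ and $x_j$. Removing this constraint splits the problem into two independent ones, with $j$ and $N-j$ states. Jacobi's identity for the minors of an inverse therefore gives
\begin{equation}\label{eq:jacobi}
    \log\det(L^2\Gamma_j)=a_j(p)+a_{N-j}(\varphi^j(p))-a_N(p).
\end{equation}
All eigenvalues of $L^2\Gamma_j$ are at least one. This has two consequences. First, \eqref{eq:jacobi} is nonnegative, so $(a_N)$ is subadditive. By Kingman's theorem, $a_N/N$ converges in $\mu$-probability to a constant $\chi\ge0$. Second,
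\[
    \|J^\dagger\|^2\le\operatorname{tr}(JJ^T)^{-1}\le nd\,\max_j\det(L^2\Gamma_j).
\]

It remains to bound~\eqref{eq:jacobi} uniformly in $j$. Fix an integer $m$ and let $j_l=\lfloor lN/m\rfloor$ for $0\le l\le m$. For $j_l\le j\le j_{l+1}$, subadditivity gives
\[
    a_j+a_{N-j}\circ\varphi^j\le a_{j_l}+a_{N-j_{l+1}}\circ\varphi^{j_{l+1}}+C(N/m+1).
\]
The measure $\mu$ is invariant and there are only $m$ values of $l$. So, with probability tending to one, all the right-hand sides are at most $\chi N+CN/m$, while $a_N\ge\chi N-N/m$. Since $m$ is arbitrary, the lemma follows.
\end{proof}

Where $\kappa_n$ is moderate, the feasible set has moderate curvature. A local minimizer then appears as soon as a bounded number of linear functionals of the data take suitable values. Put
\[
    D=\sup_i\ \max_{p\in K}\norm{p-\bar y_i}.
\]

\begin{lemma}\label{lem:one}
Let $x$ be a trajectory with $x_0\in K$, and let $\kappa=\kappa_n(x_0)$. With probability at least
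\[
    c\,(\sqrt n\,\kappa^2)^{-(d+d^2)}\,e^{-nD^2/(2\sigma^2)}
\]
there is a local minimizer within distance $n^{-1/2}$ of $x$.
\end{lemma}

\begin{proof}
Write the vector of constraints at $x+u$ as $Ju+e(u)$, and let $e_2$ be the quadratic part of $e$. The block $j$ of $e(u)$ depends only on $u_j$. Hence, for $\norm u\le1$,
\[
    \norm{\nabla e(u)}\le C\norm u,\qquad \norm{e(u)-e_2(u)}\le C\norm u^3,
\]
with $C$ independent of $n$. Let $t\in\ker J$ with $\norm t\le c/\kappa$. The map $v\mapsto-J^\dagger e(t+v)$ is a contraction of the ball $\norm v\le\norm t$. Its fixed point $v(t)$ is continuous in $t$, orthogonal to $\ker J$, and satisfies
\[
    \norm{v(t)}\le C\kappa\norm t^2,\qquad \|v(t)+J^\dagger e_2(t)\|\le C\kappa^2\norm t^3 .
\]
Thus $x+u(t)$, with $u(t)=t+v(t)$, is an injective $d$-parameter family of trajectories, and $\norm t\le\norm{u(t)}\le2\norm t$.

Let $\Omega=\nabla^2f$, a constant diagonal matrix with entries $1+\alpha$ and $1$. Let $V$ be the image under $\Omega$ of the span of $\ker J$ and $J^\dagger e_2(\ker J)$. Then $\dim V\le d+d^2$, and $\Omega u(t)$ is within distance $C\kappa^2\norm t^3$ of $V$. Decompose $y-x=w+w'$ with $w\in V$ and $w'\perp V$. For $\norm t=s$ we obtain
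\[
    f(x+u(t))-f(x)\ge\tfrac12\norm{u(t)}^2-\inner{y-x,\Omega u(t)}\ge\tfrac12s^2-Cs\norm w-C\kappa^2s^3\norm{w'} .
\]

The vectors $w$ and $w'$ are independent, and $\norm{w'}\le C\sqrt n$ with probability at least $1/2$. Take $s=c_1/(\sqrt n\,\kappa^2)$ with a small constant $c_1$. If also $\norm w\le c_1s$, the right-hand side is positive. The minimum over $\norm t\le s$ is then attained in the interior, and it is a local minimizer within distance $2s\le n^{-1/2}$ of $x$.

Finally, $w$ is Gaussian in $V$, with covariance $\sigma^2I$ and a mean of norm at most $D\sqrt{n+1}$. Its density on the ball $\norm w\le c_1s$ is therefore at least $c\,e^{-nD^2/(2\sigma^2)}$. This gives the stated probability.
\end{proof}

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{asm:dyn} and~\ref{asm:data},
\[
    h-\frac{D^2}{2\sigma^2}\le\liminf_{n\to\infty}\frac1n\log\E\Nm\le\limsup_{n\to\infty}\frac1n\log\E\Nk\le h .
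\]
Moreover, $\limsup_{n\to\infty}\frac1n\log\Nk\le h$ almost surely.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} with $E=K_R$ gives the upper bound for the mean. The almost sure bound follows from Markov's inequality and the Borel--Cantelli lemma.

For the lower bound, fix an ergodic measure $\mu$ on $K$ and $\eps>0$. By Lemma~\ref{lem:licq}, the set $\{\kappa_n\le e^{\eps n}\}$ has measure at least $1/2$ for large $n$. By Theorem~\ref{thm:bk}, it contains at least $e^{(h(\mu)-\eps)n}$ points that are $(n,\delta)$-separated. Apply Lemma~\ref{lem:one} to their trajectories. For large $n$, the minimizers near different trajectories are distinct and have $\norm{x_0}\le R$. Hence
\[
    \liminf_{n\to\infty}\frac1n\log\E\Nm\ge h(\mu)-\eps-2(d+d^2)\eps-\frac{D^2}{2\sigma^2}.
\]
Let $\eps\to0$ and take the supremum over $\mu$.
\end{proof}

\subsection{The exact rate at every noise level}

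Fix a horseshoe $\Lambda$ with stable and unstable bundles $E^s$ and $E^u$. A trajectory near a given orbit of $\Lambda$ is described by three coordinates. A stable coordinate moves the beginning of the trajectory, an unstable coordinate moves its end, and a phase slides all of it along the flow. We show that $f$ is almost a sum of three functions, one of each coordinate. We then show that the noise gives each of them a well.

The proofs are written for the flow case. In the map case one omits the phases $\tau$ and $t_i$, the function $F^c$ and Lemma~\ref{lem:pin}, and takes the shift $t$ to be zero.

Choose norms $|\cdot|$ on $E^s$ and $E^u$, uniformly equivalent to the Euclidean norm, in which $\nabla\varphi|_{E^s}$ and $(\nabla\varphi|_{E^u})^{-1}$ contract by a factor $\beta_0<1$. On $E^s\oplus E^u$ use the larger of the two norms. Fix $\beta\in(\beta_0,1)$ and put $m=\lfloor n/2\rfloor$.

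\begin{lemma}\label{lem:chart}
For all small $r>0$ the following holds. Let $x$ be a trajectory in $\Lambda$ and let $0\le l<m$. There is a continuous injective family of trajectories $z(a,b,\tau)$, defined for $a\in E^s_{x_l}$, $b\in E^u_{x_{n-l}}$ and $|a|,|b|,|\tau|\le r$, such that $z(0,0,0)=x$ and $z_i(a,b,\tau)=\varphi^\tau(z_i(a,b,0))$. For $l\le i\le n-l$,
\begin{equation}\label{eq:decay}
    \norm{z_i(a,b,0)-z_i(a',b',0)}\le C\big(\beta^{\min(i,m)-l}|a-a'|+\beta^{n-l-\max(i,m)}|b-b'|\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:coord}
    |a|\le C\norm{z_l-x_l},\qquad |\tau|\le C\norm{z_m-x_m},\qquad |b|\le C\norm{z_{n-l}-x_{n-l}},
\end{equation}
and the family contains every trajectory with $\norm{z_i-x_i}\le cr$ for $l\le i\le n-l$. The constants do not depend on $l$ or $r$.
\end{lemma}

\begin{proof}
The vector field does not vanish on $\Lambda$. So the maps $(t,w)\mapsto\varphi^t(x_i+w)$, with $w\in E^s_{x_i}\oplus E^u_{x_i}$, are coordinate systems near $x_i$ with uniform size and uniform $C^2$ bounds. In these coordinates the dynamics reads
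\[
    w_{i+1}=A_iw_i+e_i(w_i),\qquad t_{i+1}=t_i+\theta_i(w_i).
\]
Here $A_i$ is the restriction of $\nabla\varphi(x_i)$, $e_i(0)=0$ and $\theta_i(0)=0$. On $\{|w|\le r\}$ the Lipschitz constants of $e_i$ and $\theta_i$ are at most $Cr$ and $C$, respectively. Impose $w_l^s=a$ and $w_{n-l}^u=b$, and write the first equation as
\[
    w_{i+1}^s=A_iw_i^s+e_i^s(w_i),\qquad w_i^u=A_i^{-1}\big(w_{i+1}^u-e_i^u(w_i)\big),\qquad l\le i<n-l .
\]

If $\beta_0+Cr<\beta$, the right-hand sides define a map of $\{\max_i|w_i|\le r\}$ into itself. It contracts by the factor $(\beta_0+Cr)/\beta$ in each of the norms $\max_i\beta^{-(i-l)}|w_i|$ and $\max_i\beta^{-(n-l-i)}|w_i|$. Hence there is a unique solution, and
\[
    |w_i(a,b)-w_i(a',b')|\le C\big(\beta^{i-l}|a-a'|+\beta^{n-l-i}|b-b'|\big).
\]
Set $t_m=\tau$ and solve the equation for $t_i$ in both directions from $m$. Summing the last estimate gives~\eqref{eq:decay}. Extend the trajectory to $0\le i\le n$ by $\varphi$ and $\varphi^{-1}$. The remaining claims hold because $(a,\tau,b)=(w_l^s,t_m,w^u_{n-l})$ and the solution is unique.
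\end{proof}

We now separate the objective. Fix an integer $k\ge1$ and call $I=\{k,\ldots,n-k\}$ the middle of the window. Take $l=0$ or $l=k$ in Lemma~\ref{lem:chart}, and define
\[
    F^s(a)=f(z(a,0,0))-f(x),\qquad F^u(b)=f(z(0,b,0))-f(x),
\]
\[
    F^c(\tau)=\sum_{i\in I}\big(f_i(\varphi^\tau(x_i))-f_i(x_i)\big).
\]
Let $\ell(i)=\min(i,n-i)$ and
\[
    Y=\sum_{i=0}^n\beta^{\ell(i)/2}(1+\norm{y_i}).
\]
Then $\E Y\le C_0$, with $C_0$ independent of $n$ and $k$. Constants that may depend on $k$ are written $C_k$.

\begin{lemma}\label{lem:split}
On the domain of $z$,
\[
    \big|f(z(a,b,\tau))-f(x)-F^s(a)-F^u(b)-F^c(\tau)\big|\le C_kY\big(|\tau|+\beta^{n/4}\big).
\]
\end{lemma}

\begin{proof}
All states $z_i$ lie in a ball that depends only on $k$, and~\eqref{eq:decay} holds for all $0\le i\le n$ with a constant $C_k$. In particular, $\norm{z_i(a,b,0)-x_i}\le C_k\beta^{\ell(i)}$. On that ball, the function $f_i\circ\varphi^\tau-f_i$ has Lipschitz constant at most $C_k|\tau|(1+\norm{y_i})$. Therefore
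\[
    \big|f(z(a,b,\tau))-f(z(a,b,0))-f(z(0,0,\tau))+f(x)\big|\le C_kY|\tau| .
\]
Next, $f(z(0,0,\tau))-f(x)$ differs from $F^c(\tau)$ by the $2k$ terms with $i\notin I$. Their sum is at most $C_kY|\tau|$ in absolute value.

Finally, changing $b$ moves $z_i$ by at most $C_k\beta^{n/2}$ when $i\le m$, and changing $a$ does the same when $i\ge m$. Hence
\[
    \big|f(z(a,b,0))-f(x)-F^s(a)-F^u(b)\big|\le C_k\beta^{n/2}\sum_i(1+\norm{y_i})\le C_kY\beta^{n/4}.
\]
Adding the three estimates proves the lemma.
\end{proof}

To find wells we use an elementary fact. Let $\Delta_1,\ldots,\Delta_N$ be Gaussian variables with arbitrary means and dependence, each of variance at least $s^2$. Then, for all $T>0$,
\begin{equation}\label{eq:anti}
    \PP(|\Delta_j|\le T)\le\frac Ts,\qquad \PP\Big(\sum_{j=1}^N|\Delta_j|\le T\Big)\le\frac{4T}{Ns}.
\end{equation}
The first inequality comes from the bound on the density. The second follows from the first and Markov's inequality, since on that event at least half of the $|\Delta_j|$ are at most $2T/N$. So a sequence with many Gaussian increments has a large total variation. If its range is small, it must go down and then up again.

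We apply this first to the phase. Given $\nu>0$, call a trajectory $x$ in $\Lambda$ \emph{pinned} if there are $-2\nu\le\tau_-<0<\tau_+\le2\nu$ with $F^c(\tau_-)\ge1$ and $F^c(\tau_+)\ge1$. This property depends on the data only through $y_I=(y_i)_{i\in I}$.

\begin{lemma}\label{lem:pin}
Fix $k$ and a sufficiently small $\nu\in(0,1]$. For every $p\in\Lambda$, with probability $1-o(1)$ as $n\to\infty$, there is an integer $0\le j\le n^{3/4}$ such that the trajectory starting from $\varphi^{j\nu}(p)$ is pinned. The term $o(1)$ is uniform in $p$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\nu$. Let $N=\lfloor n^{3/4}\rfloor$. For $0\le j\le N$ put
\[
    X_j=(\varphi^{i+j\nu}(p))_{i\in I},\qquad A_j=\tfrac12\norm{X_j-y_I}^2,
\]
and for $j<N$ put $\Delta_j=A_{j+1}-A_j$. Since $\Lambda$ contains no equilibrium and $\nu$ is small, the mutual distances of $X_j,X_{j+1},X_{j+2}$ lie between $c_1\sqrt n$ and $C\sqrt n$, for some $c_1>0$. The variable $\Delta_j$ is Gaussian with variance $\sigma^2\norm{X_{j+1}-X_j}^2\ge cn$. For a suitable $C$, the event $\mathcal E=\{\norm{y_I}\le C\sqrt n\}$ has probability $1-o(1)$. On this event, $0\le A_j\le Cn$. Call an increment $\Delta_j$ small if $|\Delta_j|\le1$, and large otherwise.

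We first show that two consecutive increments are unlikely to be small. Write $X_{j+2}=Q+v$, where $Q=(1-\theta)X_j+\theta X_{j+1}$ and $v\perp X_{j+1}-X_j$. Then $|\theta|\le C$ and
\[
    \norm{Q-y_I}^2=2(1-\theta)A_j+2\theta A_{j+1}-\theta(1-\theta)\norm{X_{j+1}-X_j}^2 .
\]
Suppose that $\Delta_j$ and $\Delta_{j+1}$ are both small for some outcome in $\mathcal E$. Comparing the last identity with $\norm{Q+v-y_I}^2=2A_{j+2}$ gives
\[
    \norm{Q-X_j}\,\norm{Q-X_{j+1}}=|\theta(1-\theta)|\norm{X_{j+1}-X_j}^2\le C\sqrt n\norm v+C .
\]
If $\norm v\le c_1\sqrt n/2$, the left-hand side is at least $c_1^2n/4$. So in any case the nonrandom vector $v$ satisfies $\norm v\ge c\sqrt n$ for large $n$. The density of $(\Delta_j,\Delta_{j+1})$ is then at most
\[
    \big(2\pi\sigma^2\norm{X_{j+1}-X_j}\norm v\big)^{-1}\le C/n .
\]
Consequently, the probability that $\mathcal E$ holds and some two consecutive increments are small is at most $CN/n=o(1)$.

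Suppose next that $\mathcal E$ holds and that all large positive increments precede all large negative ones. Then $\sum_j|\Delta_j|\le2\max_jA_j+3N\le Cn$. By~\eqref{eq:anti}, this has probability at most $Cn/(N\sqrt n)=o(1)$.

Hence, with probability $1-o(1)$, some large negative increment is followed by a large positive one, with at most one small increment between them. There are one or two indices $j$ between these two large increments. The one with the smaller value of $A_j$ gives a pinned trajectory.
\end{proof}

To apply~\eqref{eq:anti} to the other two coordinates, we need many different endings of a trajectory.

\begin{lemma}\label{lem:branch}
For every small $r'>0$ there are $c_*>0$ and an integer $k_0$ with the following property. For every $k$, each strong unstable disc of radius $r'$ centered on $\Lambda$ contains $2^{\lfloor k/k_0\rfloor}$ points of $\Lambda$, any two of which, $q$ and $q'$, satisfy
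\[
    \max_{1\le i\le k}\norm{\varphi^i(q)-\varphi^i(q')}\ge c_* .
\]
The same holds for strong stable discs and $\varphi^{-1}$.
\end{lemma}

\begin{proof}
Changing one symbol in the distant future gives another orbit of $\Lambda$ with the same past. So every strong unstable disc of radius $r'/2$ centered at $p\in\Lambda$ contains a second point $p'\in\Lambda$. By compactness we can arrange $\norm{p'-p}\ge3c_*$ with a uniform $c_*>0$. Choose $k_0$ such that $\varphi^{-k_0}$ maps discs of radius $r'$ into discs of radius $c_*$.

Suppose that every disc of radius $r'$ contains $2^j$ points of $\Lambda$, any two of which are $c_*$ apart at one of the times $0,k_0,\ldots,(j-1)k_0$. Take such sets around $\varphi^{k_0}(p)$ and $\varphi^{k_0}(p')$ and pull them back by $\varphi^{-k_0}$. This gives the same statement for $j+1$. It therefore holds for all $j$, and one more pull-back moves the times to $k_0,\ldots,jk_0$. The stable case is symmetric.
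\end{proof}

The next lemma is the key step. Given $\delta'>0$ and $k$, say that $p\in\Lambda$ is \emph{captured} if there are a shift $t\in[0,n^{3/4}]$ and a local minimizer $z$ such that
\begin{equation}\label{eq:captured}
    \norm{z_0}\le R,\qquad \norm{z_i-\varphi^{i+t}(p)}\le\delta'\quad\text{for } k\le i\le n-k .
\end{equation}

\begin{lemma}\label{lem:capture}
Let $\delta'>0$.
\begin{enumerate}
\item[(a)] There are $k$ and $\pi_0>0$ such that, for all large $n$, every $p\in\Lambda$ is captured with probability at least $\pi_0$.
\item[(b)] Suppose that $\dim E^s=\dim E^u=1$, and let $\eps>0$. There are $k$ and $R_0$ such that, for $R\ge R_0$ and all large $n$, every $p\in\Lambda$ is captured with probability at least $1-8\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r$ so small that, for $l\le i\le n-l$, the states $z_i$ of Lemma~\ref{lem:chart} lie within distance $\min(\delta',1)$ of $x_i$. In part (a) we also require them to lie in the ball of radius $R$.

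Let $x$ be the first pinned trajectory provided by Lemma~\ref{lem:pin}, and let $t=j\nu$ be its shift. Both are determined by $y_I$. We say that a function has a \emph{well of depth $\gamma$} on a closed ball if its values on the boundary exceed its minimum over the ball by at least $\gamma$.

Suppose that $Y\le Y_0$, and that $F^s$ and $F^u$ have wells of depth $\gamma\le1$ on balls $B^s$ and $B^u$. On the boundary of $B^s\times B^u\times[\tau_-,\tau_+]$, the function $F^s+F^u+F^c$ then exceeds its minimum by at least $\gamma$. Assume that
\begin{equation}\label{eq:order}
    2\nu\le r,\qquad C_kY_0\big(2\nu+\beta^{n/4}\big)<\gamma/2 .
\end{equation}
By Lemma~\ref{lem:split}, $f\circ z$ attains its minimum over this product at an interior point, and so $p$ is captured. Below we choose $k$, $\gamma$ and $Y_0$ independently of $\nu$ and $n$. Then~\eqref{eq:order} holds for small $\nu$ and large $n$, and it only remains to produce the two wells.

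\emph{Proof of (a).} Take $l=0$. We have $f(z)-f(x)\ge\frac12\norm{z-x}^2-C\sum_i\norm{z_i-x_i}\norm{y_i-x_i}$. By~\eqref{eq:decay} and~\eqref{eq:coord}, for $|a|=|b|=r$ this gives
\begin{equation}\label{eq:well}
    \min\{F^s(a),F^u(b)\}\ge c_1r^2-Cr\sum_{i=0}^n\beta^{\ell(i)}\norm{y_i-x_i}
\end{equation}
with a constant $c_1>0$, while $F^s(0)=F^u(0)=0$.

With probability at least $1/2-o(1)$, the pinned trajectory exists and the terms of $Y$ with $i\in I$ sum to at most $2C_0$. This event depends only on $y_I$. On it, the terms of the sum in~\eqref{eq:well} with $i\in I$ contribute at most $C\beta^{k/2}$. Now let $\zeta\in(0,1]$. Conditionally on $y_I$, the event
\[
    \norm{y_i-x_i}\le\zeta\quad\text{for all } i\notin I
\]
has probability bounded below by a positive number that depends on $k$ and $\zeta$, but not on $n$ or $x$. When both events hold, $Y$ is bounded by a constant $Y_0$, and the right-hand side of~\eqref{eq:well} is at least $c_1r^2-Cr(\beta^{k/2}+\zeta)$. For large $k$ and small $\zeta$ we obtain wells of depth $\gamma=\min\{c_1r^2/2,1\}$.

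\emph{Proof of (b).} Take $l=k$ and $Y_0=C_0/\eps$, so that $\PP(Y>Y_0)\le\eps$. Apply Lemma~\ref{lem:branch} at $x_{n-k}$, with $r'$ a small multiple of $r$. It gives points $q_0,\ldots,q_N\in\Lambda$, where $N=2^{\lfloor k/k_0\rfloor}-1$.

The backward orbit of $q_j$ approaches that of $x_{n-k}$ exponentially fast. By Lemma~\ref{lem:chart}, the trajectory that passes through $q_j$ at time $n-k$ is $z(a_j,b_j,\tau_j)$ for some parameters. By~\eqref{eq:coord}, $a_j$ and $\tau_j$ tend to zero uniformly as $n\to\infty$. Hence, for fixed $k$ and large $n$, the trajectories $z^j=z(0,b_j,0)$ have two properties:
\begin{itemize}
\item all their states lie within distance one of $\Lambda$;
\item any two of them are at least $c_*/2$ apart at some index $i>n-k$.
\end{itemize}
In particular the $b_j$ are distinct. Since $E^u$ is a line, we may number them so that $b_0<\cdots<b_N$.

By the first property and~\eqref{eq:decay}, all the values $|F^u(b_j)|$ are bounded by
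\[
    B=C\sum_{i\notin I}(1+\norm{y_i})+C\sum_{i\in I}\beta^{n-k-\max(i,m)}(1+\norm{y_i}).
\]
For large $n$ we have $\E B\le C_1k$, where $C_1$ does not depend on $k$. By the second property, conditionally on $y_I$ the differences $\Delta_j=F^u(b_j)-F^u(b_{j-1})$ are Gaussian with standard deviation at least $\sigma c_*/2$. Choose $k$ and then $\gamma\in(0,1]$ such that
\[
    \frac{32C_1k}{\eps N\sigma c_*}\le\eps,\qquad \frac{2N\gamma}{\sigma c_*}\le\eps .
\]
This is possible because $N$ grows exponentially in $k$. By Markov's inequality and~\eqref{eq:anti}, each of the statements
\[
    B\le\frac{C_1k}\eps,\qquad \sum_{j=1}^N|\Delta_j|>\frac{4C_1k}\eps,\qquad \min_j|\Delta_j|>\gamma
\]
fails with probability at most $\eps$.

Suppose that all three hold. A sequence in $[-B,B]$ that first increases and then decreases has total variation at most $4B$. So there is an index $j$ with $\Delta_j<-\gamma$ and $\Delta_{j+1}>\gamma$. Thus $F^u$ has a well of depth $\gamma$ on $[b_{j-1},b_{j+1}]$. The same argument at $x_k$, with time reversed, applies to $F^s$.

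The total probability of failure is at most $7\eps+o(1)$. The initial state of the resulting minimizer lies in the image under $\varphi^{-k}$ of the unit neighborhood of $\Lambda$. This is a bounded set, and we choose $R_0$ accordingly.
\end{proof}

It remains to count the captured orbits.

\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{asm:dyn} and~\ref{asm:data} hold, with any $\sigma>0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm:horse}, in any dimension,
\[
    \lim_{n\to\infty}\frac1n\log\E\Nm=\lim_{n\to\infty}\frac1n\log\E\Nk=h .
\]
Moreover, $\liminf_{n\to\infty}\PP\big(\Nm\ge e^{(h-\eps)n}\big)>0$ for every $\eps>0$.
\item[(b)] Let $\varphi$ be a diffeomorphism of $\R^2$ or the time-one map of a complete $C^\infty$ flow on $\R^3$, and let $h>0$. Then the conclusions of (a) hold. In addition, for every $\eps>0$ there is $R_0$ such that, for each $R\ge R_0$ and all large $n$,
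\[
    \PP\Big(e^{(h-\eps)n}\le\Nm\le\Nk\le e^{(h+\eps)n}\Big)\ge1-\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem~\ref{thm:general}. Choose a horseshoe with $h(\Lambda)>h-\eps/2$. There is $\delta>0$ such that, for all large $n$, $\Lambda$ contains an $(n,\delta)$-separated set $E$ with at least $e^{(h-\eps/2)n}$ points.

We claim that, if $\delta'$ is small compared with $\delta$, one local minimizer captures at most $e^{o(n)}$ points of $E$. Divide $[0,n^{3/4}]$ into intervals of length at most $\delta'$. Suppose that $p$ and $q$ satisfy~\eqref{eq:captured} with the same $z$ and with shifts in the same interval. Then
\[
    \norm{\varphi^i(p)-\varphi^i(q)}\le C\delta'\le\delta\quad\text{for all integers } i\in[k+n^{3/4}+1,\ n-k],
\]
where $C$ depends only on the dynamics near $\Lambda$. So $p$ and $q$ can be separated only at the other indices, of which there are at most $2k+n^{3/4}+2$. Cover $\Lambda$ by $N_\delta$ sets of diameter at most $\delta$. Each interval of shifts then accounts for at most $N_\delta^{2k+n^{3/4}+2}$ points of $E$. This proves the claim.

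Let $X\in[0,1]$ be the fraction of points of $E$ that are captured. By the claim,
\[
    \Nm\ge X\,e^{(h-\eps/2)n-o(n)} .
\]
Lemma~\ref{lem:capture}(a) gives $\E X\ge\pi_0$, and hence $\PP(X\ge\pi_0/2)\ge\pi_0/2$. Since $\eps$ is arbitrary, this proves (a).

In case (b), Proposition~\ref{prop:low} allows us to apply Lemma~\ref{lem:capture}(b), with $\eps/32$ in place of $\eps$. Then $\E(1-X)\le\eps/4$, so $\PP(X\ge1/2)\ge1-\eps/2$. The upper bound on $\Nk$ fails with probability $o(1)$, which completes the proof.
\end{proof}

\subsection{Generalization and discussion}

Lemma~\ref{lem:upper} applies to any set of initial states. It therefore also shows where the KKT points lie.

\textbf{Location of the minimizers.} An invariant measure with $h(\mu)=h$ is called a measure of maximal entropy. For $C^\infty$ maps the function $\mu\mapsto h(\mu)$ is upper semicontinuous~\cite{newhouse,buzzi}, so these measures form a nonempty compact set.

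\begin{prop}\label{prop:where}
Suppose that Assumptions~\ref{asm:dyn} and~\ref{asm:data} hold, and consider the KKT points with $\norm{x_0}\le R$.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $\gamma>0$, independent of $\sigma$, such that the expected number of them with $\frac1{n+1}\sum_i\norm{x_i-\bar y_i}^2\le\gamma^2$ is at most $Ce^{\eps n}$.
\item[(b)] Let $g:\R^d\to\R$ be continuous, and let $\bar g$ be the maximum of $\int g\,\dd\mu$ over the measures of maximal entropy. For every $\gamma>0$ there is $c>0$ such that the expected number of them with $\frac1{n+1}\sum_ig(x_i)\ge\bar g+\gamma$ is at most $Ce^{(h-c)n}$.
\end{enumerate}
\end{prop}

\begin{proof}
In each case let $E$ be the set of initial states in $K_R$ whose trajectories satisfy the stated inequality.

(a) Take $\delta$ from Lemma~\ref{lem:upper} for $\eps/2$. A trajectory starting in $E$ has $\norm{x_i-\bar y_i}>\delta/2$ for at most $4\gamma^2(n+1)/\delta^2$ indices. Fix a finite partition of $K_R$ into sets of diameter at most $\delta$. Record these indices, and for each of them the set that contains $x_i$. Separated points have different records, and for small $\gamma$ there are at most $Ce^{\eps n/2}$ records. Now apply Lemma~\ref{lem:upper}.

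(b) For $t>0$ let $\mu_t$ maximize $h(\mu)+t\int g\,\dd\mu$. As $t\to0$, all limit points of $\mu_t$ have maximal entropy. So we can fix $t$ with $\int g\,\dd\mu_t\le\bar g+\gamma/2$. The variational principle for the pressure~\cite{walters} gives
\[
    \limsup_{n\to\infty}\frac1n\log s_n(E,\delta)\le h(\mu_t)+t\int g\,\dd\mu_t-t(\bar g+\gamma)\le h-\frac{t\gamma}2
\]
for every $\delta$. Apply Lemma~\ref{lem:upper} with $\eps=t\gamma/4$.
\end{proof}

Consider the setting of Theorem~\ref{thm:exact}(b). By Markov's inequality, with high probability all but an exponentially small fraction of the local minimizers stay a fixed root-mean-square distance away from the signal. If the measure of maximal entropy is unique, the time averages of a typical local minimizer are close to the averages under that measure, whatever signal is observed.

\textbf{Other objectives.} The proof of Lemma~\ref{lem:upper} uses the quadratic form of the objective only to write the KKT condition as $G(x_0)=y_0$ and to bound the derivatives of $G$. Let the $f_i$ be any smooth functions whose derivatives of each order are bounded on bounded sets, uniformly in $i$. Add the term $-\inner{y_0,x_0}$ with a nondegenerate Gaussian vector $y_0$. The same proof applies with $G=\sum_i\nabla(f_i\circ\varphi^i)$. So the upper bounds of Theorem~\ref{thm:general} hold for the general problem~\eqref{eq:pro} after an arbitrarily small random tilt of $f_0$.

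\section{Applications}\label{sec:app}

We return to the algorithm and the test problem of~\cite{liyuan}.

\subsection{Attracting points of the proximal ADMM}

The local minimizers counted above are traps for the ADMM when its parameters are large. The energy in the following proof is of the kind used for convex problems in~\cite{wei}.

\begin{prop}\label{prop:admm}
Let $\varphi$ and $f_i\ge0$ be smooth, and let $x^\star$ be a nondegenerate local minimizer of~\eqref{eq:pro} with multiplier $\lambda^\star$. There is $\rho^\star$ such that, if $\rho_j=\rho\ge\rho^\star$ and $\eta_i=\eta\le1/\rho$ for all $i$ and $j$, then the iteration~\eqref{eq:admm} converges to $(x^\star,\lambda^\star)$ from every sufficiently close starting point.
\end{prop}

\begin{proof}
Consider the $i$th subproblem with all other variables at $(x^\star,\lambda^\star)$. Put $u=x_i-x_i^\star$ and $u'=\varphi(x_i)-\varphi(x_i^\star)$, with $u'=0$ if $i=n$. The change in the ordinary Lagrangian is at least $-C_\star(\norm u^2+\norm{u'}^2)$, where $C_\star$ depends on the problem and on $x^\star$. For $\norm u\le1$ this follows from stationarity, and for $\norm u\ge1$ from $f_i\ge0$. The penalty and proximal terms add at least $\frac\rho2(\norm u^2+\norm{u'}^2)$. So for $\rho>2C_\star$, the point $x_i^\star$ is the unique global minimizer of the subproblem, and it is nondegenerate. The subproblems are coercive, locally uniformly in the other variables. By the implicit function theorem, \eqref{eq:admm} is therefore a smooth map near its fixed point $(x^\star,\lambda^\star)$.

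Let $Q$ be the Hessian of the Lagrangian at this point. Write $J=S-A$, where $(Su)_j=u_{j+1}$ and $(Au)_j=\nabla\varphi(x_j^\star)u_j$. The linearized iteration $(u,v)\mapsto(u^+,v^+)$ is
\[
    Qu^++J^Tv^++\Big(\rho A^TS+\frac1\eta I\Big)(u^+-u)=0,\qquad v^+=v+\rho Ju^+ .
\]
Define $V=\frac1{2\rho}\norm v^2+\frac\rho2\norm{Su}^2+\frac1{2\eta}\norm u^2$. Take the inner product of the first equation with $u^+$ and substitute $Au^+=Su^+-Ju^+$. This gives
\begin{align*}
    V-V^+&=\inner{u^+,Qu^+}+\frac\rho2\norm{Ju^+-S(u^+-u)}^2+\frac1{2\eta}\norm{u^+-u}^2\\
    &\ge\inner{u^+,\big(Q+\tfrac\rho4J^TJ\big)u^+}.
\end{align*}
The matrix $Q$ is positive definite on $\ker J$, so $Q+\frac\rho4J^TJ$ is positive definite for large $\rho$. The inequality extends to complex vectors. For an eigenvector with an eigenvalue of modulus at least one, it forces $u^+=u=0$. Then $J^Tv^+=0$, so $v=v^+=0$, a contradiction. The spectral radius is thus less than one, and the fixed point is attracting.
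\end{proof}

Almost surely, the local minimizers with $\norm{x_0}\le R$ are nondegenerate and finite in number. So for all large $\rho$, with a threshold that depends on $n$ and on the data, the iteration with $\eta\le1/\rho$ has at least $\Nm$ attracting fixed points.

\subsection{4DVar of the Lorenz system}

Consider the Lorenz system with the classical parameters,
\[
    \dot v_1=10(v_2-v_1),\qquad \dot v_2=v_1(28-v_3)-v_2,\qquad \dot v_3=v_1v_2-\tfrac83v_3 .
\]
The function $W=v_1^2+v_2^2+(v_3-38)^2$ satisfies
\[
    \tfrac12\dot W=-10v_1^2-v_2^2-\tfrac83v_3(v_3-38).
\]
Hence $\dot W\le C-cW$ and $|\dot W|\le C(1+W)$. The flow is therefore complete, and its time-$\Delta$ map satisfies Assumption~\ref{asm:dyn} for every $\Delta>0$. The entropy of this map is $h_L\Delta$, where $h_L$ is the topological entropy of the flow. It is known that $h_L>0$, by the computer-assisted proof in~\cite{galias}. Theorem~\ref{thm:exact}(b) and Propositions~\ref{prop:where}(a) and~\ref{prop:admm} now give the following result.

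\begin{cor}
Let any trajectory of the Lorenz system be observed in full at times $0,\Delta,\ldots,T=n\Delta$, with independent Gaussian noise of level $\sigma>0$. Consider~\eqref{eq:pro}--\eqref{eq:ls}, where $\varphi$ is the exact time-$\Delta$ map. For every $\eps>0$ and every sufficiently large $R$ there is $\gamma>0$ such that, for all large $T$, the following statements hold with probability at least $1-\eps$.
\begin{enumerate}
\item[(a)] The numbers of local minimizers and of KKT points with $\norm{x_0}\le R$ lie between $e^{(h_L-\eps)T}$ and $e^{(h_L+\eps)T}$.
\item[(b)] At most $e^{\eps T}$ of them are within root-mean-square distance $\gamma$ of the true trajectory.
\item[(c)] For all sufficiently large $\rho$ and $\eta\le1/\rho$, each of these local minimizers, with its multiplier, is an attracting fixed point of~\eqref{eq:admm}.
\end{enumerate}
\end{cor}

Neither more accurate nor more frequent observations lower the exponent $h_L$. On long windows, convergence to a KKT point, or even to a strict local minimizer, thus says very little about recovery of the true trajectory. The recovery reported in~\cite{lishi,liyuan} needs an explanation that uses the initialization or the size of the penalty.

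\section{Conclusion}\label{sec:conclusion}

We counted the KKT points of least-squares problems constrained by smooth dissipative dynamics, with Gaussian noise in the data and initial states in a bounded ball. The topological entropy always bounds their exponential growth rate, and the rate of the mean count approaches it as the noise level grows. When the entropy is positive and approximated by horseshoes, it is the exact rate for the mean numbers of KKT points and local minimizers at every positive noise level. For planar diffeomorphisms and three-dimensional flows of positive entropy, including the Lorenz system, it is also the rate for typical data.

Several questions remain open. We do not know whether the term $D^2/(2\sigma^2)$ in Theorem~\ref{thm:general} can be removed for every smooth map. We have not verified Assumption~\ref{asm:horse} for Runge--Kutta discretizations of the Lorenz flow. In higher dimensions, our lower bound holds with probability bounded away from zero, and we have not shown that this probability is close to one. The lower bounds also assume that the full state is observed. For algorithms, the main question is how the number of attracting points of the ADMM depends on $\rho$. An answer would give a principled way to choose the penalty.

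\end{document}
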